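# The Optimism–Pessimism Threshold for Overestimation in Ensemble Actor-Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble actor-critic uses its critics twice, first to choose an action and then to evaluate it. Adaptive Ensemble Aggregation (AEA) chooses with $\mu+\kappa\delta$ and evaluates with $\mu+\bar\kappa\delta$, where $\mu$ is the mean of $N$ critics and $\delta$ is their average pairwise disagreement. We ask which pairs $(\kappa,\bar\kappa)$ prevent overestimation for every number of actions. For independent Gaussian critics whose errors are nonnegatively correlated across actions, the bias is always nonpositive if and only if
$$\kappa>0\quad\text{and}\quad \kappa\bar\kappa\le-\frac{3(N-1)}{4(N+1)}.$$
Outside this region the bias is unbounded, so no fixed amount of critic pessimism suffices without an optimistic actor. For arbitrary correlations, we find the exact region for two critics and show that the same threshold is sharp as $N\to\infty$. Strictly beyond the limiting threshold, the probability of overestimating is exponentially small in $N$, uniformly over all action sets, values and covariances. When disagreement is measured by the standard deviation, we compute the worst-case exponent exactly. For a sufficiently optimistic actor it equals the exponent for a single action fixed in advance.

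## 1 Introduction

An actor that maximizes noisy value estimates favors actions whose errors are positive (Thrun and Schwartz, 1993). There are two standard remedies. Double estimation chooses with some critics and evaluates with the others (van Hasselt, 2010). This works for any number of actions, but each task receives only part of the ensemble. Pessimistic aggregation shares the ensemble and lowers the target (Fujimoto et al., 2018; Lan et al., 2020; Chen et al., 2021). Here the appropriate correction depends on how many actions compete.

AEA (Werge et al., 2025) gives the actor and the target separate disagreement coefficients. Its authors observe that the target coefficient is learned to be negative, while the actor coefficient is typically nonnegative. They attribute the first sign to bias control and the second to exploration. Their formula for the unbiased target coefficient treats the ensemble bias as given and does not involve the actor coefficient. However, the actor determines where the disagreement is measured. This suggests three questions:

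- Which coefficient pairs prevent overestimation regardless of the number of actions, their values and their noise levels?
- Does the answer survive arbitrary error correlations between actions?
- How much reliability is lost by choosing and evaluating with the same critics?

The answers depend on the product of the two coefficients. A neutral actor can find large common errors at actions with ordinary disagreement. An optimistic actor selects for disagreement as well, so the target's penalty grows along with the selection bias. We locate the curve on which the two effects balance. Our main tool is a change of measure that replaces the number of actions in a union bound by a constant depending only on the coefficients.

## 2 Action Selection with Critic Ensembles

Fix a state and an ensemble size $N\ge2$. An *instance* consists of a number of actions $K\ge1$, values $q\in\mathbb R^K$, and a positive semidefinite matrix $\Sigma$ with diagonal entries $\sigma_a^2>0$ and correlations $\rho_{ac}$. The critics are
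$$Q_i=q+\epsilon_i,\qquad \epsilon_1,\dots,\epsilon_N\overset{\text{iid}}{\sim}\mathcal N(0,\Sigma).$$
The learner knows neither $q$ nor $\Sigma$.

For $z\in\mathbb R^N$, let $\mu(z)$ be the mean of its coordinates. We consider two disagreement measures $D$, each with a constant $\chi$:
$$\delta(z)=\binom N2^{-1}\sum_{i<j}|z_i-z_j|,\qquad \chi=\frac{3(N-1)}{4(N+1)};$$
$$\mathrm{sd}(z)=\Big(\frac1N\sum_i(z_i-\mu(z))^2\Big)^{1/2},\qquad \chi=1.$$
The first is Gini's mean difference, used by AEA. Both are seminorms that vanish on constant vectors. Statements apply to both unless one is specified.

With $Q(a)=(Q_i(a))_{i\le N}$, the actor and target references are
$$\widetilde Q_\kappa(a)=\mu(Q(a))+\kappa D(Q(a)),\qquad \overline Q_{\bar\kappa}(a)=\mu(Q(a))+\bar\kappa D(Q(a)).$$
The actor chooses the maximizer $\hat a$ of $\widetilde Q_\kappa$, breaking ties toward the smallest index. We study the target error and its standardized version,
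$$\Delta=\overline Q_{\bar\kappa}(\hat a)-q(\hat a),\qquad Y=\Delta/\sigma_{\hat a}.$$
Measuring the error against $\max_aq(a)$ gives the same thresholds: that error is at most $\Delta$, and all our counterexamples have $q=0$. Throughout,
$$\lambda=-\bar\kappa,\qquad \kappa_+=\max(\kappa,0),\qquad \Lambda=\frac{\kappa_+\lambda}{\chi},\qquad \nu^2=\frac{1+\lambda^2/\chi}{N}.$$

## 3 The Disagreement Transport

**Orthogonal references.** Let $\Omega\subset\mathbb R^N$ be the set of vectors with distinct coordinates. Its connected components, or *chambers*, correspond to orderings of the critics. Define
$$v^0_i(z)=\frac3{N+1}\Big(\operatorname{rank}(z_i)-\frac{N+1}2\Big).$$
The classical rank formula for the mean difference (Yitzhaki, 2003) is $\delta(z)=\binom N2^{-1}\sum_i(2i-N-1)z_{(i)}$. On the closure of each chamber it gives
$$\langle z,v^0\rangle=N\chi\,\delta(z),\qquad \delta(v^0)=1,\qquad |v^0|^2=N\chi. \tag{1}$$
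Thus the two AEA references are linear on a chamber, with weight vectors
$$w=\frac{\mathbf 1+\kappa v^0/\chi}N,\qquad \bar w=\frac{\mathbf 1-\lambda v^0/\chi}N,\qquad \langle w,\bar w\rangle=\frac{1-\kappa\lambda/\chi}N. \tag{2}$$
At $\Lambda=1$ the weights are orthogonal, as they are in a double estimator. This does not prove a bias bound, because the ordering depends on the errors and changes between actions.

**Trading mean for disagreement.** We handle this dependence by lowering the winner's mean and spreading its critics apart.

**Definition 3.1.** A $C^1$ map $v:\Omega\to\mathbb R^N$ is a *spreading field* with parameters $(\chi',J,\omega)$ if, for all $z\in\Omega$, $\tau>0$ and $k>0$:

1. $\mu(v(z))=0$, $D(v(z))=1$ and $D(z+\tau v(z))=D(z)+\tau$.
2. $\langle z,v(z)\rangle\le N\chi'D(z)$ and $|v(z)|^2\le N\chi'$.
3. The map $T(z)=z+\tau(v(z)-k\mathbf 1)$ is injective on $\Omega$, and $\det T'(z)\ge(1+\omega\tau/D(z))^J$.

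**Lemma 3.2.** *Spreading fields exist with the following parameters.*

| Field | $D$ | $\chi'$ | $J$ | $\omega$ |
|---|---|---|---|---|
| radial | $\mathrm{sd}$ | $1$ | $N-2$ | $1$ |
| rank | $\delta$ | $\chi$ | $0$ | $1$ |
| paired, for $N\ge4$ | $\delta$ | $\chi+4/(N-1)$ | $\lfloor N/4\rfloor$ | $9J/(4N)$ |

**Removing the number of actions.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^N$, and set
$$L(z)=\frac{\varphi(Tz)\det T'(z)}{\varphi(z)},\qquad z_a=\big(\epsilon_i(a)/\sigma_a\big)_{i\le N}.$$
For a fixed action, $\mathbb E L(z_a)\le1$. Summing over actions gives only $\mathbb E L(z_{\hat a})\le K$. An optimistic actor permits a much smaller constant.

**Lemma 3.3.** *Let $0<k\le\kappa$ and $\rho_0=(\kappa-k)/(\kappa+k)$. Let $m\ge1$ be the largest size of a set of actions whose pairwise correlations are all strictly below $-\rho_0$. For every spreading field and every $\tau>0$,*
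$$\mathbb E L(z_{\hat a})\le m.$$
*If $m=1$, then also $\mathbb E[\sigma_{\hat a}L(z_{\hat a})]\le\mathbb E\sigma_{\hat a}$. If $k<\kappa$, then*
$$m<\frac{2\kappa}{\kappa-k},\qquad \mathbb E[\sigma_{\hat a}L(z_{\hat a})]\le\frac m{\rho_0}\,\mathbb E\sigma_{\hat a}.$$

## 4 Theoretical Analysis

We begin with the obstruction, which appears already for independent actions of equal value. All proofs are in Appendix B.

**Theorem 4.1.** *Fix $N$, $\kappa$ and $\bar\kappa$, and take $q=0$, $\Sigma=I_K$. As $K\to\infty$,*
$$\frac{\Delta}{\sqrt{2\log K}}\longrightarrow\frac{1-\Lambda}{\sqrt{N(1+\kappa_+^2/\chi)}}\qquad\text{in }L^1.$$
*In particular, $\Lambda<1$ implies $\mathbb E\Delta\to\infty$ and $\mathbb P(\Delta>0)\to1$. If $\Lambda=1$ and $D=\delta$, then $\Delta$ converges in distribution to $\mathcal N(0,\nu^2)$.*

For $\kappa\le0$, the target coefficient does not affect the leading term. The next result shows that, for nonnegative correlations, no other instance imposes a stronger requirement.

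**Theorem 4.2.** *Let $\Lambda\ge1$, and suppose all correlations are at least $-(\Lambda-1)/(\Lambda+1)$. Then*
$$\mathbb E\Delta\le0,\qquad \mathbb P(Y>y)\le e^{-y^2/(2\nu^2)}\quad(y>0).$$
*Consequently, $\mathbb E\Delta\le0$ holds on every instance with nonnegative correlations if and only if $\Lambda\ge1$.*

Strong negative correlations can shrink this region. For twin critics we determine their effect exactly.

**Theorem 4.3.** *Let $N=2$ and $D=\delta$. Then $\mathbb E\Delta\le0$ holds on every instance if and only if*
$$\kappa>0\quad\text{and}\quad\bar\kappa\le-\max\Big\{\frac1{4\kappa},\frac12\Big\}.$$

The corner $(\kappa,\bar\kappa)=(\frac12,-\frac12)$ chooses with the larger critic and evaluates with the smaller one. As the ensemble grows, the effect of negative correlations on the threshold vanishes.

**Theorem 4.4.** *Let $\Lambda>1$. The following hold on every instance, with no restriction on its correlations.*

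*(i) For all $y>0$,*
$$\mathbb P(Y>y)\le\frac{2\Lambda}{\Lambda-1}\,e^{-y^2/(2\nu^2)}.$$

*(ii) Let $N\ge4$, and take $(\chi',J,\omega)$ from the radial or paired field, according to $D$. For any $k$ with $\chi'/\lambda<k<\kappa$, put*
$$m_k=\Big\lceil\frac{2\kappa}{\kappa-k}\Big\rceil-1,\qquad R_k=\Big(1+2\omega\,\frac{k\lambda-\chi'}{k^2+\chi'}\Big)^J.$$
*Then $\mathbb P(\Delta>0)\le m_k/R_k$. If $R_k\ge m_k(\kappa+k)/(\kappa-k)$, then also $\mathbb E\Delta\le0$.*

*(iii) There is an $N_0$ depending only on $\kappa$ such that $\mathbb E\Delta\le0$ whenever*
$$N\ge N_0\quad\text{and}\quad\Lambda\ge1+10(1+\kappa^2)\frac{\log N}N.$$

Let $P_N^*$ be the supremum of $\mathbb P(\Delta>0)$ over all instances. For AEA with fixed coefficients, Theorems 4.1 and 4.4 give a dichotomy. If $\kappa_+\lambda<3/4$, then $P_N^*=1$ for all large $N$. If $\kappa_+\lambda>3/4$, then $P_N^*$ decays exponentially. For the standard deviation, our bound attains the exact exponent.

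**Theorem 4.5.** *Let $D=\mathrm{sd}$, $\lambda>0$ and $\kappa>1/\lambda$. Put $\kappa_*=(1+\sqrt{1+\lambda^2})/\lambda$. Then*
$$\lim_{N\to\infty}-\frac1N\log P_N^*=\begin{cases}\displaystyle\log\frac{\kappa^2+2\kappa\lambda-1}{\kappa^2+1},&\kappa<\kappa_*,\\[2ex] \frac12\log(1+\lambda^2),&\kappa\ge\kappa_*.\end{cases}$$

The second value is the Student tail exponent for $K=1$. Above $\kappa_*$, selection therefore costs nothing at exponential order. By comparison, reserving a fraction $\beta$ of the critics for selection, and evaluating with the rest at the same $\lambda$, gives only $\frac{1-\beta}2\log(1+\lambda^2)$.

**Remark 4.6 (Extensions).**

- *(a) Entropy regularization.* The upper bounds of Theorems 4.2–4.4 hold when $\hat a$ is sampled with probability proportional to $\exp(\widetilde Q_\kappa(a)/\alpha)$, for any $\alpha>0$.
- *(b) Continuous actions.* The greedy actor's bounds on $\mathbb E\Delta$ and $\mathbb P(\Delta>0)$ hold on a compact metric action space, provided $q$ and the Gaussian error paths are continuous and the maximizer is almost surely unique.
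- *(c) Delayed targets.* Suppose the target critics have errors $c\epsilon_i+\xi_i$, with $c\ge0$ and $\xi$ centered and independent of $\epsilon$. Every conclusion $\mathbb E\Delta\le0$ persists.
- *(d) Correlated critics.* Suppose the critics are jointly Gaussian with $\operatorname{Cov}(\epsilon_i,\epsilon_j)=\varrho\Sigma$ for $i\ne j$, where $0\le\varrho<1$. The threshold of Theorem 4.2 becomes $\kappa_+\lambda\ge\chi\,\frac{1+(N-1)\varrho}{1-\varrho}$.

**The price of optimism.** For $\kappa\ge0$ and $z\sim\mathcal N(0,I_N)$, the chosen action satisfies
$$\max_aq(a)-\mathbb Eq(\hat a)\le\sigma_{\max}\sqrt{\frac{2(1+\kappa^2/\chi)\log K}N}+\kappa\,\mathbb E[D(z)]\,(\sigma_{\max}-\sigma_{\min}). \tag{3}$$
With equal variances, optimism changes the usual bound by a constant factor. With unequal variances, the actor retains a preference for uncertain actions.

## 5 Related Work

**Decoupled references.** OAC (Ciosek et al., 2019) uses an upper confidence bound for exploration and a lower bound for learning. USAC (Tasdighi et al., 2025) assigns separate coefficients to the actor and the target, and maps the resulting bias empirically. Werge et al. (2025) learn both coefficients for general $N$, with a pairwise penalty related to that of Cetin and Celiktutan (2023). The estimator studied here is theirs. To our knowledge, its product threshold and the necessity of actor optimism are new.

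**Bias of ensemble targets.** Lan et al. (2020) compute the Maxmin bias for independent uniform errors and tied values, and Chen et al. (2021) analyze subset minima. The corrections needed in these analyses depend on the number of actions. Özalp (2026) controls soft backups with a shift based on a variance proxy. Viakhirev et al. (2026) bound the biases of the maximum and double estimators under independent and nonnegatively correlated noise. Guarantees that hold for every $K$ are available by holding out critics (van Hasselt, 2010; Peer et al., 2021). Our guarantees use every critic in both roles, and Theorem 4.5 improves on the exponent of every fixed-fraction split when $\kappa\ge\kappa_*$.

**Inference on winners.** Conditional, hybrid and simultaneous methods give intervals for the candidate with the largest estimate (Lee et al., 2016; Andrews et al., 2024; Zrnic and Fithian, 2024). They use a covariance or a tail bound, and their corrections depend on the competing candidates. We change the selection rule, after which an ordinary Student lower bound needs no correction depending on $K$ or $\Sigma$. Making selection orthogonal to evaluation is the idea behind randomized selective inference and data fission (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025). In (2), the disagreement takes the place of external randomization. Our use of a packing bound to control negative correlations is similar in spirit to the positivity principle for spin glasses (Talagrand, 2003).

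## 6 Worked Examples

The numbers below are evaluations of formulas. We report no training experiments.

**Existing rules.** SAC (Haarnoja et al., 2018) corresponds to $N=2$ and $(\kappa,\bar\kappa)=(-\frac12,-\frac12)$. Averaged over its random pair, REDQ (Chen et al., 2021) corresponds to $(0,-\frac12)$. Both have $\Lambda=0$. On the instance of Theorem 4.1, independence of $\mu$ and $\delta$ gives REDQ the bias $M_K/\sqrt N-1/\sqrt\pi$, where $M_K$ is the expected maximum of $K$ independent standard normals. With ten critics, this is positive from $K=17$ onward.

**AEA.** For $N=10$, the threshold is $\kappa\bar\kappa\le-27/44$ with $\kappa>0$. The published initialization $(0,-0.8)$ lies outside the region. The pair $(0.77,-0.8)$ lies inside it, and within AEA's parameter range $(-1,1)^2$.

**Two standard deviations.** Let $D=\mathrm{sd}$ and $(\kappa,\bar\kappa)=(2,-2)$. Taking $k=1$ in Theorem 4.4(ii) gives
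$$\mathbb P(\Delta>0)\le3\cdot2^{-(N-2)}.$$
With ten critics, the bias is nonpositive and overestimation has probability below $1.2\%$ on every instance. With the same target and a neutral actor, the worst-case probability is one.

## 7 Impact and Limitations

In decoupled aggregation, actor optimism is necessary for controlling overestimation uniformly over action sets. The constraint $\Lambda\ge1$ gives an explicit region within which the coefficients could be adapted. We do not show that AEA's updates enter this region, or that enforcing it improves returns.

The results concern one backup with fixed coefficients and an exact greedy or softmax actor. Errors inherited from a shared bootstrap target are part of $q$ and are not corrected. The Gaussian assumption also matters. With independent $\pm1$ errors, many tied actions, $D=\delta$ and $\kappa<1/2$, the actor finds an action at which every critic errs by $+1$, and no disagreement penalty helps.

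Two questions remain open. For fixed $N\ge3$ and unrestricted correlations, our necessary and sufficient conditions for $\mathbb E\Delta\le0$ do not coincide. For $D=\delta$, we prove exponential decay but do not determine its exponent, and our constants in Theorem 4.4(ii) are weak for small ensembles.

# Appendix

## A Prior Results

**Theorem A.1 (Gaussian sample clouds; see Fisher, 1969).** *For independent $z_a\sim\mathcal N(0,I_N)$, the set $\{z_a/\sqrt{2\log K}:a\le K\}$ converges in probability, in Hausdorff distance, to the closed unit ball.*

**Theorem A.2 (Hermite expansion; O'Donnell, 2014, Chapter 11).** *Let $X,X'$ be centered jointly Gaussian vectors, each with covariance $C$, and with cross-covariance $rC$. For bounded measurable $f$,*
$$\mathbb E[f(X)f(X')]=\sum_{n\ge0}c_nr^n,$$
*where the $c_n$ are nonnegative, summable and independent of $r\in[-1,1]$.*

**Theorem A.3 (Cramér's theorem for the normal mean and variance; see Dembo and Zeitouni, 1998).** *For $z\sim\mathcal N(0,I_N)$, the pair $(\mu(z),\mathrm{sd}(z))$ satisfies a large deviation principle at speed $N$ with rate*
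$$I(x,y)=\tfrac12(x^2+y^2-1)-\log y\qquad(y>0),$$
*and $I=\infty$ for $y\le0$.*

**Theorem A.4 (Gaussian concentration; Boucheron et al., 2013, Chapter 5).** *If $f$ is $\ell$-Lipschitz and $z$ is standard Gaussian, then $\mathbb Ee^{\theta(f(z)-\mathbb Ef(z))}\le e^{\theta^2\ell^2/2}$ for all real $\theta$.*

## B New Results

Write $S=\mu+\kappa D$. Then
$$\widetilde Q_\kappa(a)=q(a)+\sigma_aS(z_a),\qquad Y=\mu(z_{\hat a})-\lambda D(z_{\hat a}).$$
For $\kappa\ge0$, the function $S$ is subadditive.

### B.1 Proof of Lemma 3.2

**Radial field.** Take $v(z)=(z-\mu(z)\mathbf 1)/\mathrm{sd}(z)$. Conditions 1 and 2 hold with equality. The map $T$ translates the mean and adds $\tau\sqrt N$ to the radius in the $(N-1)$-dimensional space $\mathbf 1^\perp$. It is therefore injective, with Jacobian $(1+\tau/\mathrm{sd}(z))^{N-2}$.

**Rank field.** Take $v=v^0$. The map $T$ translates each chamber into itself, so it is injective with Jacobian one. Conditions 1 and 2 follow from (1).

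**Paired field.** We define the field on the chamber $z_1<\dots<z_N$ and extend it by permutation. For $1\le j<N$, set
$$\ell_j=\frac{2j(N-j)}{N(N-1)},\qquad y_j=\ell_j(z_{j+1}-z_j),\qquad f_j=\frac1{\ell_j}\Big(\mathbf 1_{\{j+1,\dots,N\}}-\frac{N-j}N\mathbf 1\Big).$$
Then $z=\mu(z)\mathbf 1+\sum_jy_jf_j$ and $\delta(z)=\sum_jy_j$. The chamber is the set where all $y_j>0$. Direct calculation gives
$$C_{jl}:=\frac{\langle f_j,f_l\rangle}N=\frac{(N-1)^2}{4\,(N-\min(j,l))\max(j,l)}.$$
The rank field is $v^0=\sum_lp_lf_l$, where
$$p_l=\frac{6l(N-l)}{N(N^2-1)}\le\frac{3N}{2(N^2-1)}.$$
By (1), $\sum_lp_l=1$ and $\sum_lC_{jl}p_l=\chi$ for every $j$.

Call $l$ *central* if $N/4\le l\le3N/4$. There are at least $\lfloor N/2\rfloor$ central indices. Each satisfies $l(N-l)\ge3N^2/16$, and hence
$$p_l\ge\frac9{8N},\qquad 0<C_{jl}\le C_{ll}\le\frac43.$$
Choose $J=\lfloor N/4\rfloor$ disjoint pairs $\{l,l+1\}$ of central indices. On each pair put
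$$(p'_l,p'_{l+1})=\frac{p_l+p_{l+1}}{y_l+y_{l+1}}\,(y_l,y_{l+1}),$$
and put $p'_l=p_l$ elsewhere. Define $v=\sum_lp'_lf_l$. The $p'_l$ are positive and sum to one, so condition 1 holds.

For fixed $j$, the sequence $l\mapsto C_{jl}$ is unimodal. Its total variation over the central indices is therefore at most $8/3$. The mass moved within any pair is at most $\max_lp_l$, so
$$\sum_lC_{jl}p'_l\le\chi+\frac83\cdot\frac{3N}{2(N^2-1)}\le\chi+\frac4{N-1}=\chi'.$$
Summing this inequality against $y_j$, and then against $p'_j$, proves condition 2.

The map $T$ sends each chamber into itself. It translates the mean and the unpaired coordinates. On each pair, it preserves the ratio $y_l/y_{l+1}$ and adds a constant to the sum. Thus it is injective, and
$$\det T'=\prod_{\text{pairs}}\Big(1+\tau\frac{p_l+p_{l+1}}{y_l+y_{l+1}}\Big)\ge\Big(1+\frac{9J\tau}{4N\delta(z)}\Big)^J.$$
The last step uses $p_l+p_{l+1}\ge9/(4N)$, the fact that the pair sums total at most $\delta(z)$, and Jensen's inequality for the decreasing convex function $x\mapsto\log(1+c/x)$. $\square$

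### B.2 Proof of Lemma 3.3

Choose unit vectors $e_a\in\mathbb R^K$ with $\langle e_a,e_c\rangle=\rho_{ac}$. Realize the errors as $z_a=\Gamma e_a$, where $\Gamma$ is an $N\times K$ standard Gaussian matrix. Define
$$H_a(\Gamma)=q(a)+\sigma_aS(\Gamma e_a),\qquad E_a=\{\Gamma:\hat a(\Gamma)=a,\ \Gamma e_a\in\Omega\}.$$
With $b(z)=Tz-z$, let
$$\mathcal T_a\Gamma=\Gamma+b(\Gamma e_a)e_a^\top.$$

**Change of variables.** The map $\mathcal T_a$ applies $T$ to $\Gamma e_a$ and fixes the independent component $\Gamma(I-e_ae_a^\top)$. It is a diffeomorphism onto its image, so
$$\mathbb P(\Gamma\in\mathcal T_aE_a)=\mathbb E[\mathbf 1_{E_a}L(z_a)]. \tag{4}$$

**Change of scores.** Let $\Gamma'=\mathcal T_a\Gamma$, $b=b(\Gamma e_a)$ and $g=(\kappa-k)\tau\ge0$. Condition 1 and subadditivity give
$$H_a(\Gamma')=H_a(\Gamma)+\sigma_ag,\qquad H_c(\Gamma')\le H_c(\Gamma)+\sigma_cS(\rho_{ac}b). \tag{5}$$
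Here $S(\rho b)=\tau(\kappa|\rho|-k\rho)$. This is at most $g$ for $\rho\in[-\rho_0,1]$, and at most $(\kappa+k)\tau$ for all $\rho\in[-1,1]$.

**Overlap of the images.** Suppose $\Gamma'=\mathcal T_a\Gamma$ with $\Gamma\in E_a$. If $c\ne a$ and $\rho_{ac}\ge-\rho_0$, then (5) gives
$$H_a(\Gamma')-\sigma_ag=H_a(\Gamma)\ge H_c(\Gamma)\ge H_c(\Gamma')-\sigma_cg.$$
By the tie-breaking rule, the inequality is strict if $c<a$. If $\Gamma'$ also belonged to $\mathcal T_cE_c$, the reverse inequality would hold, strictly if $a<c$. This is a contradiction.

Thus the actions whose images contain a given $\Gamma'$ have pairwise correlations below $-\rho_0$, and there are at most $m$ of them. Summing (4) over $a$ proves $\mathbb EL(z_{\hat a})\le m$.

**Packing.** Suppose $k<\kappa$. If $m\ge2$, Rankin's (1955) argument applied to such a set of $m$ actions gives
$$0\le\Big|\sum_ae_a\Big|^2<m-m(m-1)\rho_0.$$
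Hence $m<1+1/\rho_0=2\kappa/(\kappa-k)$. The bound also holds when $m=1$.

**Weights.** Let $\Gamma\in E_a$, $\Gamma'=\mathcal T_a\Gamma$ and $c=\hat a(\Gamma')$. If $c\ne a$, then $H_a(\Gamma)\ge H_c(\Gamma)$ and $H_c(\Gamma')\ge H_a(\Gamma')$, with at least one inequality strict. By (5),
$$\sigma_ag<\sigma_cS(\rho_{ac}b).$$
When $m=1$, the right side is at most $\sigma_cg$, which forces $\sigma_a\le\sigma_c$. When $k<\kappa$, we get $\sigma_a\le\sigma_c/\rho_0$. Both conclusions are trivial if $c=a$.

Consequently $\sum_a\sigma_a\mathbf 1\{\Gamma'\in\mathcal T_aE_a\}$ is at most $\sigma_{\hat a(\Gamma')}$ in the first case, and at most $(m/\rho_0)\sigma_{\hat a(\Gamma')}$ in the second. Integrate over a standard Gaussian $\Gamma'$ and use (4). $\square$

### B.3 Proof of Theorem 4.1

We have $N\chi D(z)^2\le|z-\mu(z)\mathbf 1|^2$. For $\mathrm{sd}$ this is an identity. For $\delta$ it follows from (1) and Cauchy–Schwarz, with equality at $z=x\mathbf 1+yv^0$. The image of the unit ball under $(\mu,D)$ is therefore
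$$\mathcal E=\{(x,y):y\ge0,\ N(x^2+\chi y^2)\le1\}.$$
The function $x+\kappa y$ has the unique maximizer
$$(x_*,y_*)=\frac{(1,\ \kappa_+/\chi)}{\sqrt{N(1+\kappa_+^2/\chi)}}$$
on $\mathcal E$. Theorem A.1 and homogeneity imply
$$\frac{(\mu(z_{\hat a}),D(z_{\hat a}))}{\sqrt{2\log K}}\to(x_*,y_*)\quad\text{in probability}.$$
The claimed limit is $x_*-\lambda y_*$. Jensen's inequality gives
$$\mathbb E\max_a|z_a|^2\le4\log\big(K\,\mathbb Ee^{|z_1|^2/4}\big)=4\log(K2^{N/2}).$$
Hence $\Delta/\sqrt{2\log K}$ is bounded in $L^2$, and the convergence holds in $L^1$.

Now let $\Lambda=1$ and $D=\delta$. Condition on the winning score $h$ and the winner's chamber. The winner's vector has the law of $hw/|w|^2+\xi$, where $\xi$ is standard Gaussian on $w^\perp$, conditioned on this sum lying in the chamber. Since $w$ is interior to the chamber, that event has probability tending to one as $h\to\infty$. By (2), $\Delta=\langle\bar w,\xi\rangle$, with $\bar w\in w^\perp$ and $|\bar w|^2=\nu^2$. The winning score tends to infinity in probability, which proves the last claim. $\square$

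### B.4 Proof of Theorem 4.2

For any spreading field, put $\eta=k\lambda-\chi'$ and $A=k^2+\chi'$. Since $\log L=-\langle z,b\rangle-|b|^2/2+\log\det T'$, Definition 3.1 gives
$$\log L(z)\ge N\tau k\,\big(\mu(z)-\lambda D(z)\big)+\psi(D(z)), \tag{6}$$
where
$$\psi(d)=N\eta\tau d-\tfrac12NA\tau^2+J\log(1+\omega\tau/d).$$

Use the radial or rank field, so that $\chi'=\chi$, and take $k=\chi/\lambda\le\kappa$. Then $\eta=0$ and $\rho_0=(\Lambda-1)/(\Lambda+1)$. Setting $\theta=N\tau k$ and dropping the nonnegative logarithm yields
$$L(z_{\hat a})\ge\exp(\theta Y-\theta^2\nu^2/2). \tag{7}$$
Every $\theta>0$ arises from some $\tau>0$.

The correlation assumption means that $m=1$. Lemma 3.3 gives $\mathbb Ee^{\theta Y}\le e^{\theta^2\nu^2/2}$, and Markov's inequality with $\theta=y/\nu^2$ gives the tail bound. The weighted part of the lemma, together with $e^x\ge1+x$, gives
$$\theta\,\mathbb E\Delta\le(e^{\theta^2\nu^2/2}-1)\,\mathbb E\sigma_{\hat a}.$$
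Divide by $\theta$ and let $\theta\downarrow0$. Necessity of $\Lambda\ge1$ follows from Theorem 4.1. $\square$

### B.5 Proof of Theorem 4.3

Let $G=(\epsilon_1+\epsilon_2)/2$ and $W=(\epsilon_1-\epsilon_2)/2$. These are independent $\mathcal N(0,\Sigma/2)$ vectors. With $t=2\kappa$, the actor maximizes $q+G+t|W|$. Also,
$$\mathbb E\Delta=\beta_1-2\lambda\beta_2,\qquad\beta_1=\mathbb EG(\hat a),\quad\beta_2=\mathbb E|W(\hat a)|.$$

**Necessity.** Theorem 4.1 requires $\kappa>0$ and $\lambda\ge1/(4\kappa)$. Next take $K=2$, $q=0$ and $\epsilon_i(2)=-\epsilon_i(1)$. Both actions have the same disagreement, so $G(\hat a)=|G(1)|$. Thus $\mathbb E\Delta=(1-2\lambda)\mathbb E|G(1)|$, which requires $\lambda\ge1/2$.

**Sufficiency.** For $x,y\ge0$, let
$$F(x,y)=\mathbb E\max_a\big[q(a)+xG(a)+y|W(a)|\big].$$
Evaluating the bracket at $\hat a$ gives
$$F(x,y)\ge F(1,t)+(x-1)\beta_1+(y-t)\beta_2. \tag{8}$$

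Restrict attention to the arc $x^2+y^2=1+t^2$. The vectors $X_\pm=xG\pm yW$ have a fixed marginal law on this arc, and their correlation parameter is $r=(x^2-y^2)/(1+t^2)$. With $M(u)=\max_a[q(a)+u(a)]$, we have
$$F(x,y)=\mathbb E\max\{M(X_+),M(X_-)\}.$$
Apply Theorem A.2 to $f=\mathbf 1\{M\le h\}$ for each $h$. If $|r|\le r'$, the distribution function of this maximum at parameter $r'$ is at least that at $r$. Hence $F$ at $r'$ is at most $F$ at $r$.

If $t\le1$, then $r\ge0$ at $(1,t)$. Moving along the arc in the direction $(t,-1)$ increases $r$, so it cannot increase $F$. Letting the step tend to zero in (8) gives $t\beta_1\le\beta_2$.

If $t>1$, the point $(t,1)$ has parameter $|r|$, where $r$ is the parameter of $(1,t)$. Thus $F(t,1)\le F(1,t)$, and (8) gives $\beta_1\le\beta_2$.

In both cases, $\beta_1\le\max\{1/t,1\}\beta_2\le2\lambda\beta_2$. $\square$

### B.6 Proof of Theorem 4.4

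**(i)** Inequality (7) does not use the correlation assumption. For $k=\chi/\lambda$, Lemma 3.3 gives $m<2\Lambda/(\Lambda-1)$. Apply Markov's inequality as in B.4.

**(ii)** Here $\eta>0$ and $J>0$. Put $c=A/(2\eta)$ and choose
$$\tau^2=\frac{J\omega}{N\eta\,c(c+\omega)}.$$
The function $\psi$ in (6) is convex, and
$$\psi'(d)=N\eta\tau-\frac{J\omega\tau}{d(d+\omega\tau)}$$
vanishes at $d=c\tau$. The first two terms of $\psi$ cancel there, so
$$\min_{d>0}\psi(d)=J\log(1+\omega/c)=\log R_k.$$
Therefore $L(z_{\hat a})\ge R_ke^{\theta Y}$, with $\theta=N\tau k>0$. Lemma 3.3 now gives
$$\mathbb P(\Delta>0)\le\mathbb Ee^{\theta Y}\le\frac{m_k}{R_k}$$
and
$$\mathbb E\sigma_{\hat a}+\theta\,\mathbb E\Delta\le\mathbb E[\sigma_{\hat a}e^{\theta Y}]\le\frac{m_k}{\rho_0R_k}\,\mathbb E\sigma_{\hat a}.$$
These prove both claims.

**(iii)** Increasing $\lambda$ can only decrease $\Delta$, so assume equality in the condition on $\Lambda$. Take $k=\kappa(1-1/N)$. Then
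$$m_k\frac{\kappa+k}{\kappa-k}=(2N-1)^2,\qquad\eta=(1+o(1))\,10\chi(1+\kappa^2)\frac{\log N}N.$$
For large $N$ we have $\eta>0$ and $A\le1+\kappa^2$. The quantity $J\omega\chi/N$ tends to $1$ for the radial field and to $27/256$ for the paired field. In either case,
$$\log R_k\ge\Big(\frac{540}{256}+o(1)\Big)\log N.$$
Since $540/256>2$, part (ii) applies for all large $N$. $\square$

### B.7 Proof of Theorem 4.5

Let $B(k)=1+2(k\lambda-1)/(k^2+1)$. Substitution gives $B(\kappa_*)=\sqrt{1+\lambda^2}$, so the claimed exponent is $\log B(\min\{\kappa,\kappa_*\})$.

**Upper bound.** Theorem 4.4(ii) gives $P_N^*\le m_kB(k)^{-(N-2)}$ for each $k\in(1/\lambda,\kappa)$. Let $N\to\infty$, and then let $k\uparrow\min\{\kappa,\kappa_*\}$.

**Lower bound for $\kappa\ge\kappa_*$.** Take $K=1$. Since $\min_yI(\lambda y,y)=\frac12\log(1+\lambda^2)$, Theorem A.3 gives $P_N^*\ge e^{-o(N)}(1+\lambda^2)^{-N/2}$.

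**Lower bound for $\kappa<\kappa_*$.** Set $\eta=\kappa\lambda-1$ and $A=\kappa^2+1$. Choose $y_0,y_1>0$ with $y_1/y_0=B(\kappa)$ and $y_0y_1=1/\eta$. Put
$$\tau=y_1-y_0=\frac{2\eta y_0}A,\qquad x_0=\lambda y_0,\qquad x_1=x_0-\kappa\tau.$$
The two points have the same score $h=x_0+\kappa y_0=x_1+\kappa y_1$. They also have the same Euclidean norm, since the difference of their squared norms is $\tau(A\tau-2\eta y_0)=0$. Hence
$$I(x_0,y_0)-I(x_1,y_1)=\log B(\kappa). \tag{9}$$

Next, $y_1-1/y_1-\kappa x_1=A\tau-2\eta y_0=0$, so $\nabla I(x_1,y_1)=x_1(1,\kappa)$. Moreover,
$$x_1=\frac{y_0}A(\lambda+2\kappa-\lambda\kappa^2)>0$$
because $\kappa<\kappa_*$. By convexity, $(x_1,y_1)$ minimizes $I$ on $\{x+\kappa y\ge h\}$, and $I(x_1,y_1)>0$.

For a standard Gaussian $z$, Theorem A.3 gives
$$u_N:=\mathbb P(S(z)>h)\le e^{-NI(x_1,y_1)+o(N)}\to0,$$
$$u'_N:=\mathbb P\big(S(z)>h,\ \mu(z)>\lambda\,\mathrm{sd}(z)\big)\ge e^{-NI(x_0,y_0)-o(N)}.$$
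The second bound holds because $(x_0,y_0)$ lies in the closure of the corresponding open set.

Take $q=0$ and $\Sigma=I_K$, with $K=\lceil1/u_N\rceil$. Overestimation occurs if exactly one action scores above $h$ and that action has $\mu>\lambda\,\mathrm{sd}$. Once $u_N\le1/2$, it follows that
$$P_N^*\ge Ku'_N(1-u_N)^{K-1}\ge\frac{u'_N}{4u_N}.$$
Equation (9) completes the proof. $\square$

### B.8 Proofs of Remark 4.6 and inequality (3)

**(a)** Softmax sampling maximizes $\widetilde Q_\kappa(a)+\alpha g_a$, where the $g_a$ are independent standard Gumbel variables. Conditional on $g$, this is greedy selection with values $q+\alpha g$. The error $\sigma_{\hat a}(\mu-\lambda D)(z_{\hat a})$ depends on the values only through $\hat a$. The bounds therefore hold conditionally, and we average over $g$.

**(b)** Restrict the actions to increasing finite sets with dense union. By compactness, continuity and uniqueness, their maximizers converge almost surely to $\hat a$, so their errors converge to $\Delta$. The supremum of the absolute value of a continuous Gaussian process on a compact space is integrable. Dominated convergence transfers the mean bounds, and Fatou's lemma transfers the bounds on $\mathbb P(\Delta>0)$.

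**(c)** For $\lambda\ge0$, the function $\mu-\lambda D$ is concave and positively homogeneous. Conditional on $\epsilon$, Jensen's inequality bounds the expected error of the delayed target by $c\Delta$.

**(d)** The ensemble mean and the centered errors remain independent. Relative to independent critics, they are scaled by $\sqrt{1+(N-1)\varrho}$ and $\sqrt{1-\varrho}$, respectively. This is the original model with $\Sigma$ rescaled and both coefficients multiplied by $\sqrt{(1-\varrho)/(1+(N-1)\varrho)}$.

**Inequality (3).** If $a^*$ maximizes $q$, the definition of $\hat a$ gives
$$q(a^*)-q(\hat a)\le\sigma_{\hat a}S(z_{\hat a})-\sigma_{a^*}S(z_{a^*}).$$
Let $\bar S=\mathbb ES(z)=\kappa\,\mathbb ED(z)\ge0$. The expectation of the right side is at most
$$\mathbb E\max_a\sigma_a\big(S(z_a)-\bar S\big)+\bar S(\sigma_{\max}-\sigma_{\min}).$$
By subadditivity and the calculation in B.3, $S$ is Lipschitz with constant $\ell=\sqrt{(1+\kappa^2/\chi)/N}$. Theorem A.4 and Jensen's inequality bound the first term by $\theta^{-1}\log K+\theta\sigma_{\max}^2\ell^2/2$ for every $\theta>0$. Optimizing over $\theta$ proves (3). $\square$
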